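# A threshold for template estimation from randomly deformed surfaces observed as random currents

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smooth closed surface of $\mathbb R^3$, the template, is moved by an isotropic Brownian flow whose scalar kernel has non-integer Matérn order $\nu>1$. Its current is observed through an independent Gaussian random current whose autocovariance is comparable to the squared $H^s$ norm, $s\ge0$. We show that this model has two opposite regimes. If $\nu(1-2s)<2$, the law of the observation is equivalent to that of the noise alone, whatever the template and the noise level, so a likelihood exists. If $\nu(1-2s)>2$, one observation almost surely determines the deformed surface and, up to a rigid motion, the template and every intermediate surface. No point correspondence is needed, and non-congruent templates give mutually singular laws. For white noise the threshold is $\nu=2$. The critical case and rates of convergence are not treated.

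**Keywords and phrases:** surface statistics, random currents, Brownian flows, template estimation, equivalence and singularity of measures.

## 1. Introduction

Computational Anatomy describes the members of a population as deformed and noisy copies of one template. For surfaces, the currents of Vaillant and Glaunès [22] provide a linear space where this description can be written without point correspondences:

$$Y=[\varphi(S_0)]+B. \tag{1}$$

Here $S_0$ is the template, $\varphi$ a random diffeomorphism, $[S]$ the current of a surface $S$, and $B$ a noise.

Coulaud and Richard [8] defined $B$ as a Gaussian random linear form, in the spirit of Itô's random currents [12]. They estimated the template consistently in the absence of deformations, and suggested likelihood methods for the full model. Two questions come before any such method. Does Model (1) have a likelihood, and what does an observation reveal about $S_0$? For images on a fixed grid a likelihood is available [1], while estimates based on Fréchet means can be inconsistent [10]. For surfaces even the first question is delicate: a surface has infinite energy, so in white noise the law of $Y$ given $\varphi$ is singular with respect to that of $B$.

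We answer both questions, away from a critical line, when $\varphi$ is the time-one map of a Brownian flow. Such flows are a standard model of random shapes [5, 15, 21]. We take a closed smooth template, an isotropic scalar kernel of non-integer order $\nu>1$, and an independent noise of Sobolev order $s\geq 0$.

- If $\nu(1-2s)<2$, averaging over $\varphi$ removes the singularity. All templates give laws equivalent to the law of the noise (Theorem 1). A likelihood exists, and no finite sample identifies the template with probability one.
- If $\nu(1-2s)>2$, one observation determines the deformed surface (Theorem 2). This unparametrized surface in turn determines its whole past, up to a rigid motion at each time (Theorem 3). The shape of the template is thus recovered from a sample of size one, and the model has no dominating measure (Theorem 4).

In white noise, for example, the velocity space $H^3(\mathbb R^3)$ falls in the first regime and $H^4(\mathbb R^3)$ in the second. Theorem 3 concerns noiseless surfaces and holds for every non-integer $\nu>1$.

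Several ingredients have precedents. Entropy governs the detection of smooth curves and surfaces [3, 4] and gives criteria for exact recovery in Gaussian noise [17]. Theorem 2 is an argument of this kind. The second moment method for randomly shifted Gaussian measures is also standard [19]. For Theorem 1 it requires exponential moments for the overlap of two independent surfaces. For Gaussian fields these come from local nondeterminism [6]. Flows are not Gaussian, and we replace that property by a triangular system of Girsanov shifts.

The closest result to Theorem 3 that we know is due to Anderes and Chatterjee [2]. They recover a fixed planar deformation from one realization of a deformed isotropic field, and we borrow their use of quadratic variations. In our model, however, the template is smooth and unknown, and all the roughness is created by the deformation. Quadratic variations then give only a time average of the past metrics of the surface. The main work is to undo this average. The conclusion is akin to the recovery of a Brownian path from its signature [16], but the method is different.

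Section 2 defines the model and treats the first regime. Section 3 treats the second. Four supporting propositions are proved in Appendix A.

## 2. Surface modeling

### 2.1. Surfaces and random deformations

A *surface* is a compact connected $C^1$ surface of $\mathbb R^3$ without boundary. A *template* is a surface of class $C^\infty$. With $N$ the outer normal and $\mathcal A$ the area measure, the current of $S$ is $[S](w)=\int_S\langle w,N\rangle\,d\mathcal A$. Rigid motions are orientation-preserving isometries, and surfaces related by one are *congruent*. The letters $c,C,\eta$ denote positive constants that may change from line to line.

**Assumption 1.** *The number $\nu>1$ is not an integer. The kernel is $k(x)=\int e^{i\xi\cdot x}\hat k(\xi)\,d\xi$, where $\hat k$ is radial, continuous and positive, and $|\xi|^{2\nu+3}\hat k(\xi)$ has a finite positive limit at infinity.*

Matérn kernels of non-integer order $\nu>1$ satisfy this assumption. The reproducing space of $k$ is $H^{\nu+3/2}$. Let $W$ be the Brownian vector field with covariance $(t\wedge r)\,k(x-y)\,I$, and define the flow by

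$$d\varphi_t(x)=W(dt,\varphi_t(x)),\qquad \varphi_0(x)=x,\qquad t\in[0,1]. \tag{2}$$

We use the following facts from [15, Section 4.6]. For every $\beta<\nu$, the $\varphi_t$ are $C^\beta$ diffeomorphisms, continuous in $t$ for the local $C^\beta$ norms. These norms have moments of all orders, bounded in $t$. The matrix $A_t(x)=D\varphi_t(x)$ solves $dA_t=DW(dt,\varphi_t(x))A_t$.

The Burkholder and Kolmogorov inequalities then give an $\eta_0>0$ such that, almost surely, for each $\eta>0$ and locally in $x,x'$,

$$|(A_t-A_r)(x)|+\frac{|(A_t-A_r)(x)-(A_t-A_r)(x')|}{|x-x'|^{\eta_0}}\le C_\eta|t-r|^{1/2-\eta}. \tag{3}$$

### 2.2. Observation model

Let $B$ be a centered Gaussian tempered random current, independent of $W$, with autocovariance $\gamma$ and law $Q$. We observe $Y=[\varphi_1(S_0)]+B$, whose law is denoted by $P_{S_0}$. Fix $s\ge0$.

**Assumption 2.** *For some $c>0$ and all test fields $w$, $\gamma(w,w)\ge c\|w\|_{H^s}^2$.*

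**Assumption 3.** *For some $C>0$ and all test fields $w$, $\gamma(w,w)\le C\|w\|_{H^s}^2$.*

The noise need not be stationary. White noise satisfies both assumptions with $s=0$.

### 2.3. Existence of a likelihood

**Theorem 1** (Equivalence with the noise)**.** *Under Assumptions 1 and 2, if $\nu(1-2s)<2$, then $P_{S_0}$ is equivalent to $Q$ for every template $S_0$.*

*Proof.* **Reductions.** Lowering $s$ if necessary, we assume $s<1/2$. In law, $B$ is the sum of a Gaussian current with autocovariance $c\|w\|_{H^s}^2$ and an independent one. Convolution preserves equivalence, so we may take $\gamma(w,w)=c\|w\|_{H^s}^2$. The Cameron–Martin space is then $H^{-s}$.

It suffices to prove $P_{S_0}\ll Q$. Indeed, both laws are quasi-invariant under translation by test fields. The set where the density is positive then has $Q$-measure one, by the Gaussian zero-one law [7, Section 2.5].

Fix $1<\beta<\min(\nu,2)$ and a small $\kappa>0$ depending only on $\nu$. Given the flow up to time $1-\tau$, we have $\varphi_1(S_0)=\phi_\tau(\Sigma)$. Here $\Sigma$ is a fixed $C^\beta$ surface and $\phi$ is a new copy of the flow. Set

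$$\mathcal E=\Big\{\sup_{t\le\tau}\|\phi_t-\mathrm{id}\|_{C^\beta(B(0,L+2))}\le\kappa\Big\}.$$

If $L$ is large and then $\tau$ is small, the event $\mathcal E\cap\{\Sigma\subset B(0,L)\}$ has probability as close to one as we wish. So we fix $L$, $\tau$ and $\Sigma\subset B(0,L)$, and prove absolute continuity on $\mathcal E$. Constants may depend on these data.

Let $\Sigma'=\phi'_\tau(\Sigma)$, where $\phi'$ is any fixed flow satisfying $\mathcal E$. Let $\varrho$ be a nonnegative radial mollifier at scale $\epsilon_0$, and define the overlap

$$O=\big|\langle[\phi_\tau(\Sigma)]*\varrho,\,[\Sigma']*\varrho\rangle_{H^{-s}}\big|\,1_{\mathcal E}.$$

We will find $\lambda<2$ such that, uniformly in $\Sigma'$ and along a sequence $\epsilon_0\to0$,

$$\|O\|_{L^m}\le Cm^{\lambda/2}\qquad\text{for all }m\ge1. \tag{4}$$

This is enough. The law of $Y_{\epsilon_0}=[\phi_\tau(\Sigma)]*\varrho+B$ restricted to $\mathcal E$ has a density with respect to $Q$. By the Cameron–Martin formula, its second moment is at most $\sup_{\Sigma'}\mathbb E\,e^{O/c}$, which is bounded by (4). Hence $\mathbb P(\mathcal E,\,Y_{\epsilon_0}\in U)\le C\,Q(U)^{1/2}$. We realize all these currents in a separable Hilbert space of distributions. The inequality passes to the limit for open $U$ by Fatou's lemma, and then to Borel sets by outer regularity.

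To prove (4), we use the following proposition, shown in the Appendix.

**Proposition 1.** *Let $0<\alpha<1$, let $x_1,\dots,x_m\in\Sigma$ be distinct, and set $r_i=\min(1,\min_{l<i}|x_i-x_l|)$.*

*(a) The probability that $\mathcal E$ holds and that all $\phi_\tau(x_i)$ lie within $\epsilon$ of $\Sigma'$ is at most $\prod_iC(\epsilon r_i^{-\nu})^\alpha$.*

*(b) Let $x_i'\in\Sigma$ satisfy $\delta\le|x_i'-x_i|\le2\delta$, with $\delta\le1$. The probability that $\mathcal E$ holds and that all $\phi_\tau(x_i),\phi_\tau(x_i')$ lie within $C_0\delta^\beta$ of $\Sigma'$ is at most $\prod_iC(\delta^{2\beta-1}r_i^{1-2\nu})^\alpha$.*

*The constant $C$ does not depend on $m$, $\epsilon$, $\delta$, $\Sigma'$ or the points.*

The set of $x_i$ with $r_i\le r<1$ has area at most $Cir^2$. Integrating successively in $x_m,\dots,x_1$ therefore gives, for $0<\lambda<2$,

$$\int_{\Sigma^m}\prod_ir_i^{-\lambda}\,d\mathcal A^{\otimes m}\le C^m(m!)^{\lambda/2}. \tag{5}$$

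Let $T_\epsilon=1_{\mathcal E}\,\mathcal A\{x\in\Sigma:\operatorname{dist}(\phi_\tau(x),\Sigma')\le\epsilon\}$.

**The case $s>0$.** The kernel of the $H^{-s}$ product is bounded by $C|x|^{2s-3}$, uniformly under mollification. Its integral over $\Sigma'$, seen from a point at distance $d$, is at most $Cd^{2s-1}$. Thus

$$O\le C+C\sum_{\epsilon\le1\text{ dyadic}}\epsilon^{2s-1}T_\epsilon.$$

Choose $1-2s<\alpha<\min(1,2/\nu)$. Proposition 1(a) and (5) give $\|T_\epsilon\|_{L^m}\le C\epsilon^\alpha m^{\alpha\nu/2}$, and (4) follows.

**The case $s=0$.** Now $\nu<2$ and $O\le C\epsilon_0^{-1}T_{2\epsilon_0}$. Take $\epsilon_0=\delta_0^\beta$ with $\delta_0$ dyadic. Cover $\Sigma$ by finitely many graph charts of slope at most one, each extending by a fixed margin. Let $f$ be a defining function of $\Sigma'$, comparable in modulus to the distance to $\Sigma'$ and bounded in $C^\beta$ uniformly in $\Sigma'$. Let $D$ be the restriction of $f\circ\phi_\tau$ to a coordinate line of a chart. On $\mathcal E$, its derivative has $(\beta-1)$-Hölder constant at most a fixed $K$.

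We claim that, for a small fixed $\delta_1$ and with $\delta$ dyadic,

$$\epsilon_0^{-1}\big|\{|D|\le C\epsilon_0\}\big|\le C+C\sum_{\delta_0\le\delta\le\delta_1}\delta^{-\beta}\big|\{t:|D(t)|+|D(t+\delta)|\le C\delta^\beta\}\big|. \tag{6}$$

Label each point $t$ of the set on the left by the least dyadic $\delta\ge\delta_0$ with $|D'(t)|\le4K\delta^{\beta-1}$. Labels above $\delta_1$ have slope bounded below and contribute $O(1)$.

Consider a dyadic interval of length $\delta\le\delta_1$ containing a point with label $\delta$. The whole interval belongs to the corresponding set on the right. If $\delta>\delta_0$, then $|D'|\ge K\delta^{\beta-1}$ on it, so it meets $\{|D|\le C\epsilon_0\}$ in length at most $C\epsilon_0\delta^{1-\beta}$. The same bound is trivial if $\delta=\delta_0$. Summing over intervals proves (6).

Integrate (6) over the lines and the charts. By Proposition 1(b) and (5), the term of index $\delta$ has $L^m$ norm at most

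$$C\,\delta^{\alpha(2\beta-1)-\beta}\,m^{\alpha(2\nu-1)/2}.$$

Since $1<\nu<2$, we can take $\beta$ close to $\nu$ and choose $\beta/(2\beta-1)<\alpha<\min(1,2/(2\nu-1))$. The sum converges and (4) holds. □

## 3. Template estimation

### 3.1. Recovery of the deformed surface

**Theorem 2** (Removal of the noise)**.** *Suppose $\nu(1-2s)>2$. There is a Borel set $\mathcal Q$ of currents, depending only on $\nu$ and $s$, that contains $B$ almost surely under Assumption 3 and has the following property. Let $S,S'$ be surfaces of class $C^\beta$ for all $\beta<\nu$, and let $B,B'\in\mathcal Q$. Then $[S]+B\notin\mathcal Q$, and $[S]+B=[S']+B'$ implies $S=S'$.*

*Proof.* Choose a non-integer $\beta<\nu$ with $\beta(1-2s)>2$. Fix a rational square in a coordinate plane, a nonzero bump $\chi\ge0$ supported in it, and an integer $R$. The ball of radius $R$ in $C^\beta$ of the square has a uniform $\epsilon/2$-net of log-cardinality $O(\epsilon^{-2/\beta})$ [14]. We may take its elements $f$ smooth, with uniformly bounded gradients.

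Let $\psi\in C_c^\infty(-1,1)$ equal one on $[-1/2,1/2]$, and set

$$w_{f,\epsilon}(y,y_3)=\chi(y)\,\psi\big((y_3-f(y))/\epsilon\big)\,e_3.$$

Interpolation between $L^2$ and $H^1$ gives $\|w_{f,\epsilon}\|_{H^s}\le C\epsilon^{1/2-s}$. Since $1-2s>2/\beta$, Gaussian tails and the Borel–Cantelli lemma show that $\max_f|B(w_{f,\epsilon})|\to0$ along dyadic $\epsilon$. Let $\mathcal Q$ be the set of currents with this property for all squares and all $R$.

If some point of $S$ is not on $S'$, choose a small box around it that avoids $S'$ and in which $S$ is a graph. For net elements close to this graph, $|[S](w_{f,\epsilon})|=\int\chi$ and $[S'](w_{f,\epsilon})=0$. So $[S]-[S']$ is not a difference of two elements of $\mathcal Q$. The same test applies to $[S]$ alone. □

### 3.2. Recovery of the deformation

**Theorem 3** (A surface determines its past)**.** *Fix a non-integer $\nu>1$. There is a Borel set $\mathcal G$ of triples $(S_0,k,(\varphi_t)_{t\le1})$ with the following properties.*

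*(i) For every template and every kernel satisfying Assumption 1, the triple given by (2) belongs to $\mathcal G$ almost surely.*

*(ii) If two triples of $\mathcal G$ have the same final surface $S=\varphi_1(S_0)=\varphi_1'(S_0')$, then for each $t$ there is a rigid motion $\mathcal M_t$ such that*

$$\varphi_t'\circ\varphi_1'^{-1}=\mathcal M_t\circ\varphi_t\circ\varphi_1^{-1}\quad\text{on }S.$$

*In particular, $S_0$ and $S_0'$ are congruent.*

The roughness of $S$ at a point gives a time average of powers of the past metrics there. The complex singularities of this average reveal the conformal structure at certain extremal times. These conformal structures are themselves rough functions on $S$. Their roughness gives averages over shorter time intervals, and the argument can be repeated.

*Proof.* **Step 1: the set $\mathcal G$.** Let $n=\lfloor\nu\rfloor$ and

$$\Delta_jF(x,u)=2^{j(\nu-1)}\sum_{i=0}^n(-1)^{n-i}\binom ni F(x+i2^{-j}u).$$

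Write $\simeq$ for equality up to $O(2^{-\eta j})$, locally uniformly in $u$. If $F\in C^n$, then $\Delta_jF\simeq0$. If $F$ and $D\chi$ are $C^\alpha$ for all $\alpha<\nu-1$, and $\Psi$ is smooth, then

$$\Delta_j(\Psi\circ F)(x,u)\simeq D\Psi(F(x))\,\Delta_jF(x,u),\qquad \Delta_j(F\circ\chi)(x,u)\simeq\Delta_jF(\chi(x),D\chi(x)u). \tag{7}$$

To see this, write $F$ as its Taylor polynomial $P$ of degree $n-1$ plus a remainder. With step $\epsilon$, the $n$th differences of $\Psi\circ P$ and $P\circ\chi$ are $O(\epsilon^n)$. In the remainder, linearizing $\Psi$ costs $O(\epsilon^{\alpha+\min(\alpha,1)})$. Linearizing $\chi$ costs $O(\epsilon^{\alpha(1+\alpha)})$ if $n=1$, and $O(\epsilon^{\alpha+1})$ otherwise. All these exponents exceed $\nu-1$ when $\alpha$ is close to $\nu-1$.

We use two propositions shown in the Appendix.

**Proposition 2.** *Fix $x$, write $A_t=A_t(x)$, and set $\Xi_t^j(v)=A_t^{-1}\Delta_j(D\varphi_t)(x,v)$. Almost surely, $J^{-1}\sum_{j\le J}\Xi_t^j(v)\otimes\Xi_{t'}^j(v')$ converges locally uniformly in $(t,t',v,v')$. For $v\ne0$, row vectors $p,p'$ and vectors $w,w'$,*

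$$\lim_J\frac1J\sum_{j\le J}(p\,\Xi_t^j(v)w)(p'\,\Xi_{t'}^j(v)w')=c_k\int_0^{t\wedge t'}\langle pA_r^{-1},p'A_r^{-1}\rangle\,\partial_w\partial_{w'}|A_rv|^{2\nu}\,dr. \tag{8}$$

*The derivatives act on $v$, and $c_k>0$ depends only on the kernel.*

Let $L$ be an invertible matrix whose first two columns span $T_xS_0$. Set $G_t=(A_tL)^T(A_tL)$, and let $g_t$ be its upper left $2\times2$ block. We view $G_t$ and $g_t$ as quadratic forms, extended bilinearly to complex vectors. Define $a_t>0$ and $b_t\in\mathbb R^2$ by

$$G_t^{-1}e_3=a_t\,(b_t,1).$$

The triple $(g_t,a_t,b_t)$ determines $G_t$.

For a basis $\theta=(u,w)$ of $\mathbb R^2$, let $z_t^\theta$ be the root of $X\mapsto g_t(u+Xw)$ in the upper half-plane. Then $|z_t^\theta|^2=g_t(u)/g_t(w)$, and $z_t^\theta$ encodes $g_t$ up to a scalar. Put $z_t=z_t^{(e_2,e_1)}$ and $\sigma^2=-\partial_1^2k(0)$. Quadratic variations in time are taken along dyadic partitions.

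**Proposition 3.** *For fixed $x$, almost surely, the following hold for all such $L$.*

*(a) We have $d\langle b\rangle_t=2\sigma^2(a_tg_t)^{-1}dt$. On no time interval does $g_t$ stay in a two-dimensional linear subspace. The number of successive displacements of hyperbolic length $2^{-j}$ made by $z$ before time $t$ is asymptotic to $4^{j+1}\sigma^2t$.*

*(b) For almost every $\theta$, the local minima of $|z^\theta|$ have distinct values, and none is at $0$ or $1$. Near each local minimum $\rho$, and for every $\eta>0$, we have $|z_t^\theta|-|z_\rho^\theta|\ge c_\eta|t-\rho|^{1/2+\eta}$.*

*(c) For almost every $\theta=(u,w)$, the following holds whenever $|z^\theta|$ has a unique minimizer $\rho$ on an interval $T$, interior to $T$. Let $\omega$ be real and $1/4$-Hölder with $\omega_\rho\ne0$, and let $V=\int_T\omega_rg_r(\cdot)^\nu dr$. The Taylor series of $X\mapsto V(u+Xw)$ at $0$ has radius $|z_\rho^\theta|$, and $z_\rho^\theta$ is its only singular point on the upper half of the circle of convergence.*

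*(d) For almost every $(\theta_1,\theta_2,\theta_3)$, no local minimum of $|z^{\theta_1}|$ is even a one-sided local minimum of $|z^{\theta_2}|$. If $\rho_i$ is a local minimum of $|z^{\theta_i}|$, then $b_{\rho_1},b_{\rho_2},b_{\rho_3}$ are not collinear.*

Finally, fix two points $x,\tilde x$ and write $\tilde A_t=A_t(\tilde x)$. Itô's formula gives, almost surely and for all $v,\tilde v$,

$$d\big\langle|Av|^2,|\tilde A\tilde v|^2\big\rangle_t=-4\langle A_tv,\tilde A_t\tilde v\rangle\,\nabla^2k\big(\varphi_t(x)-\varphi_t(\tilde x)\big)(A_tv,\tilde A_t\tilde v)\,dt. \tag{9}$$

Let $\mathcal G$ consist of the triples that have the pathwise regularity of Section 2.1, satisfy Propositions 2 and 3 at almost every point of $S_0$, and satisfy (9) at almost every pair of points. Local minima can be indexed by rational intervals. Part (c) follows from the germ condition (15) of the Appendix, which we impose in its place. All the conditions are then Borel, and Fubini's theorem gives (i).

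The rest of the proof is deterministic.

**Step 2: the roughness of $S$.** In orthonormal coordinates, write a piece of $S$ as the graph of a function $h$. Set

$$\chi(y,y_3)=\varphi_1^{-1}(y,h(y)+y_3),\qquad L(y)=D\chi(y,0),\qquad \Lambda_t(y)=A_t(\chi(y,0))\,L(y).$$

Define $G_t(y)=\Lambda_t^T\Lambda_t$, and $g,a,b,z$ as above. Since $\Lambda_1=I+e_3\otimes\nabla h$, the matrix $G_1$ depends only on $S$.

Fix $y$ such that Propositions 2 and 3 hold at $\chi(y,0)$. For $u\in\mathbb R^2$, abbreviate $\Xi_t=L^{-1}\Xi_t^j(Lu)L$. Let $p$ be the third coordinate form and $\Pi$ the projection onto the first two coordinates. By (7),

$$\Lambda_t^{-1}\Delta_j\Lambda_t\simeq\Xi_t+L^{-1}\Delta_jL.$$

At $t=1$, the left side is $e_3\otimes\Delta_j\nabla h$.

Let $f_0$ be a smooth defining function of $S_0$. For $w\in\mathbb R^2$ we have $(Df_0\circ\chi)Lw=0$, and $Df_0\circ\chi$ is $C^n$. As $(Df_0\circ\chi)L$ is a nonzero multiple of $p$, this gives $pL^{-1}(\Delta_jL)w\simeq0$. Consequently,

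$$\Delta_j\partial_wh\simeq p\,\Xi_1w,\qquad \Lambda_t^{-1}(\Delta_j\Lambda_t)w\simeq(\Xi_t-\Pi\Xi_1)w.$$

Put $\mathbf z_t=(z_t,1)\in\mathbb C^2$ and $\lambda_t=G_t(\mathbf z_t,\cdot)/g_t(\mathbf z_t,e_1)$. On $\mathbb R^2$, the form $\lambda_t$ equals $\ell_t(w)=w_1-z_tw_2$, and $\lambda_t$ vanishes on $(b_t,1)$. Linearizing the equation $g_t(\mathbf z_t,\mathbf z_t)=0$ gives

$$\Delta_jz_t\simeq-\lambda_t(\Xi_t-\Pi\Xi_1)\mathbf z_t. \tag{10}$$

Write $\{F,F'\}(u)=\lim_JJ^{-1}\sum_{j\le J}\Delta_jF(y,u)\,\Delta_jF'(y,u)$, and define functions of $u\in\mathbb R^2$ by

$$\Phi_r=(2\nu-1)c_k\,a_r\,g_r(\cdot)^\nu,\qquad I_t=\int_0^t\Phi_r\,dr,\qquad R_t=\int_0^1b_{r\vee t}\,\Phi_r\,dr.$$

By (8) and Euler's identity, the Cesàro limit of $(\Xi_tw)(p\,\Xi_1u)$ is $\int_0^t(b_r,1)\,\partial_w\Phi_r(u)\,dr$. Since $\lambda_t(b_r,1)=\ell_t(b_r-b_t)$, we obtain

$$\{\partial_uh,\partial_uh\}(u)=2\nu I_1(u),\qquad \{z_t,\partial_uh\}(u)=\partial_{\mathbf z_t}\big[\ell_t(R_t(u))\big]. \tag{11}$$

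The operator $\partial_{\mathbf z_t}$ is injective on even functions that are smooth away from $0$ and homogeneous of degree $2\nu$. Indeed, a function in its kernel is holomorphic in $\ell_t(u)$, hence locally a multiple of $\ell_t(u)^{2\nu}$. Such a function cannot be even unless it vanishes, because $\nu$ is not an integer. Moreover, $\ell_t:\mathbb R^2\to\mathbb C$ is bijective. Thus $z_t$ and $\{z_t,\partial_uh\}$ determine $R_t$.

**Step 3: pairing two pasts.** Take two triples of $\mathcal G$ with the same final surface, use the same chart for both, and mark the second with primes. By (11), $I_1=I_1'$ almost everywhere.

By Fubini's theorem, there is a dense sequence of bases $(\theta_i)$ with the following property. For almost every $y$ and both triples, Proposition 3 applies to every $\theta_i$ and to every three distinct terms of the sequence. Call a time *extremal* if it is a local minimum of some $|z^{\theta_i}|$. We need one more proposition from the Appendix.

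**Proposition 4.** *For almost every $y$, if $\rho$ is extremal for the first triple, $\rho'$ is extremal for the second, and $z_\rho=z'_{\rho'}$, then $R_\rho=R'_{\rho'}$.*

Fix such a $y$. Say that $t$ is *paired* with $t'$ if both are extremal and $z_t=z'_{t'}$, or if $t=t'=1$. Paired times satisfy $(z_t,R_t)=(z'_{t'},R'_{t'})$. For $t=1$ this follows from $R_1=b_1I_1$.

For paired times $t<\bar t$ and $0\ne e\in\mathbb R^2$, consider

$$V=e\cdot(R_{\bar t}-R_t)=\int_0^{\bar t}e\cdot(b_{\bar t}-b_{r\vee t})\,\Phi_r\,dr. \tag{12}$$

The effective interval of integration is $T=[t,\bar t]$ if $e\perp b_{\bar t}-b_t$, and $T=[0,\bar t]$ otherwise.

By Proposition 3(b) and (d), for all but finitely many $i$, the function $|z^{\theta_i}|$ has a unique minimizer $\rho_i$ on $T$, interior to $T$. The weight in (12) vanishes at $\rho_i$ for at most two indices, since its vanishing puts $b_{\rho_i}$ on a fixed line. For the remaining indices, Proposition 3(c) reads $z_{\rho_i}^{\theta_i}$ off $V$. In particular, $V\ne0$.

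The same function $V$ equals $e\cdot(R'_{\bar t'}-R'_{t'})$, where $t'\ne\bar t'$ because $V\ne0$. The same reasoning applies to this second expression. We conclude:

> (∗) For all but finitely many $i$, the minimizer of $|z^{\theta_i}|$ on $T$ is paired.

Using $V=I_1=I_1'$, we see that (∗) also holds for $T=[0,1]$.

**Step 4: paired times are dense.** For every interval $[t_0,t_1]$, there is a nonempty open set of bases for which the minimum of $|z^\theta|$ on the interval lies strictly below both endpoint values. To find one, choose $r\in(t_0,t_1)$ with $g_r$ outside the span of $g_{t_0},g_{t_1}$. Then choose a linear form that is negative at $g_r$ and positive at $g_{t_0},g_{t_1}$. It is represented by an indefinite matrix, so it has the form $g\mapsto g(u)-g(w)$ for a basis $(u,w)$. This basis and its neighbors have the required property.

Let $\mathcal P$ be the closure of the set of paired times. It contains $1$ and, by (∗), a smaller time.

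Suppose that $(t_0,t_1)$ is a gap of $\mathcal P$ with both endpoints in $\mathcal P$. Take paired times $t\le t_0$ and $\bar t\ge t_1$ close to these endpoints, and take $e\perp b_{\bar t}-b_t$. For infinitely many $i$, the minimizer on $[t,\bar t]$ lies in the gap. This contradicts (∗), so $\mathcal P=[t_1,1]$ for some $t_1<1$.

If $t_1>0$, take paired times $t<\bar t$ close to $t_1$ with $b_t\ne b_{\bar t}$, and set $e=b_{\bar t}-b_t$. Now $T=[0,\bar t]$, and infinitely many minimizers lie in $(0,t_1)$. This again contradicts (∗). Hence $\mathcal P=[0,1]$, and the same holds for the second triple.

**Step 5: equality of the metrics.** The continuous paths $(z_t,R_t)$ and $(z'_t,R'_t)$ therefore have the same image. Both are injective. Indeed, for arbitrary $t<\bar t$, take $e\perp b_{\bar t}-b_t$. Infinitely many $\theta_i$ have an interior minimizer on $[t,\bar t]$, so (12) is nonzero by Proposition 3(c) and (d).

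The two paths thus differ by a homeomorphism of $[0,1]$ fixing $1$. The count of displacements in Proposition 3(a) is invariant under changes of time. It forces $\sigma'=\sigma$ and shows that the homeomorphism is the identity. So $z'=z$ and $R'=R$.

Write $g_t'=\alpha_tg_t$ and $a_t'=\beta_ta_t$, where $\alpha_1=\beta_1=1$. From the definition of $R$,

$$R_{t+\epsilon}-R_t=(b_{t+\epsilon}-b_t)\,I_t+O(\epsilon^{5/4}). \tag{13}$$

Comparing quadratic variations gives $I_t'=\mu_tI_t$, with $\mu_t=(\alpha_t\beta_t)^{1/2}$. Hence $\mu$ is $C^1$ on $(0,1]$, and

$$\Phi_t'=\mu_t\Phi_t+\dot\mu_tI_t.$$

The function $\Phi'_t$ is a multiple of $\Phi_t$. If $\dot\mu\ne0$ on an interval, then $I_t$ is proportional to its own derivative $\Phi_t$ there. This makes $g_t$ stay on a ray, contrary to Proposition 3(a).

So $\mu=1$ and $\Phi'=\Phi$. Evaluating at $t=1$ shows that the constants $c_k$ of the two kernels agree. Then $\alpha\beta=1=\alpha^\nu\beta$, which gives $\alpha=\beta=1$. By (13), $b-b'$ is constant, and it vanishes at $t=1$. We have proved $G_t'(y)=G_t(y)$ for almost every $y$, hence for all $y$ by continuity.

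**Step 6: rigidity.** It follows that $\Lambda_t'(y)=O_t(y)\Lambda_t(y)$, where $O_t(y)$ is a rotation depending continuously on $y$. For two points $y,\tilde y$, put $\Omega=O_t(y)^TO_t(\tilde y)$.

The covariations (9) of the two triples coincide, for all times and pairs by continuity. They give a polynomial identity

$$\langle v,\tilde v\rangle\,H(v,\tilde v)=\langle v,\Omega\tilde v\rangle\,H'(v,\tilde v),$$

where $H'$ is bilinear and $H$ is a value of $-\nabla^2k$. For $\tilde y$ near $y$, the form $H$ is symmetric and positive definite.

The polynomial $\langle v,\Omega\tilde v\rangle$ is irreducible, so it is proportional to one of the factors on the left. In either case $\Omega$ is symmetric. A symmetric rotation close to the identity is the identity. Thus $O_t$ is locally constant, and hence constant on the connected surface $S$. The map $\varphi_t'\circ\varphi_1'^{-1}-O_t\,\varphi_t\circ\varphi_1^{-1}$ has zero derivative along $S$, which proves (ii). □

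### 3.3. Consistency

Let $d$ be the Hausdorff distance minimized over rigid motions. It is a metric on congruence classes.

**Theorem 4** (Estimation from one observation)**.** *Suppose that Assumptions 1 and 3 hold and that $\nu(1-2s)>2$.*

*(a) There is a Borel map $\mathcal D$, depending only on $\nu$ and $s$, such that $\mathcal D(Y)$ is almost surely the congruence class of $S_0$.*

*(b) Every $P_{S_0}$ is singular with respect to $Q$. For given $k$ and $\gamma$, the laws $P_{S_0}$ and $P_{S_0'}$ are equivalent if the templates are congruent, and mutually singular otherwise.*

*(c) Fix $k$, $\gamma$, a set $\Theta$ of templates compact in the $C^\infty$ topology, and $\epsilon>0$. There are test fields $w_1,\dots,w_N$ and an estimator $\hat S$, based on $Y(w_1),\dots,Y(w_N)$, such that $\sup_{\Theta}\mathbb E\,d(\hat S,S_0)\le\epsilon$. The bound persists if these coefficients carry errors that are small enough in $L^1$, such as discretization errors.*

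*Proof.* (a) On $\mathcal G\times\mathcal Q$, equal observations have congruent templates, by Theorems 2 and 3. A Borel map between standard Borel spaces that is constant on the fibers of another Borel map is a Borel function of it. This is a consequence of Lusin's separation theorem [13, Theorem 14.7], and it provides $\mathcal D$.

(b) The singularity statements follow from (a) and Theorem 2. Suppose that $S_0'=\mathcal M(S_0)$, and let $\mathcal M_t$ be a smooth path of rigid motions from $\mathcal M$ to the identity. The flow $\mathcal M_t\circ\varphi_t\circ\mathcal M^{-1}$ carries $S_0'$ to $\varphi_1(S_0)$. By isotropy, it is driven by a copy of $W$ plus a deterministic affine drift.

Cut off this drift outside a large ball. It then belongs to $H^{\nu+3/2}$, so the Cameron–Martin theorem applies. With probability tending to one as the ball grows, the cutoff does not affect the moving surface. Hence $P_{S_0}\ll P_{S_0'}$, and the roles can be exchanged.

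(c) Let $F$ be a continuous function of the congruence class. Consider Lipschitz functions $T$ of finitely many coefficients of $Y$. The risk $\mathbb E|T-F(S_0)|$ is convex in $T$ and continuous in $S_0$. For every prior on $\Theta$, the infimum of the average risk is zero, because these functions are dense in $L^1$ and $F(S_0)=F(\mathcal D(Y))$. By the minimax theorem [20], the infimum of the maximal risk is zero too.

Apply this to the distances from $S_0$ to the elements of a fine finite net of $\Theta$, and select the element with the smallest estimated distance. Stability under errors follows from the Lipschitz property. □

## 4. Discussion

Under Assumptions 1 to 3, the sign of $\nu(1-2s)-2$ decides what kind of statistical problem Model (1) is.

Below the threshold, $dP_{S_0}/dQ$ is a likelihood that involves no discretization. This is what a continuum version of the approach suggested in [8] requires. For a given kernel, templates remain identifiable from their laws. Indeed, $\det A_t(x)$ is a mean-one martingale independent of the Brownian motion $\varphi_t(x)$. The divergence theorem then shows that $\mathbb EY$ is the convolution of $[S_0]$ with the Gaussian density of covariance $k(0)I$. The mean current is therefore a blurred version of the template.

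Above the threshold, uncountably many laws are mutually singular, so no $\sigma$-finite measure dominates the model. Consistency for the shape then comes from resolution alone. By Theorem 4(b), the pose cannot be determined exactly from a finite sample.

Theorem 3 uses arbitrarily fine scales. We obtain no rate in Theorem 4(c) and do not claim a practical algorithm. We also leave open the critical case $\nu(1-2s)=2$, and the recovery of the template for integer $\nu$ or for smooth kernels such as the Gaussian one.

## Appendix A: Proof of supporting propositions

*Proof of Proposition 1.* We prove (b), with $\epsilon=C_0\delta^\beta$. The proof of (a) is the same, without the points $x_i'$ and without discarding any point.

**Triangular drifts.** Discard the pairs with $r_i<20\delta$, whose factors in the claimed bound are bounded below. List the remaining points as $y_1,\dots,y_M$, in the order $x_1,x_1',x_2,x_2',\dots$. Call a configuration $X=(X^j)$ *admissible* if

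$$|X^j-X^l-(y_j-y_l)|<|y_j-y_l|/10\qquad\text{for all }j\ne l.$$

Take $\psi\in C_c^\infty(B(0,1/4))$ equal to one on $B(0,1/8)$. If $(y_j,y_{j+1})=(x_i,x_i')$, set

$$\psi_j(y)=r_i^\nu\,\psi\Big(\frac{y-X^j}{r_i}\Big),\qquad \psi_{j+1}(y)=\frac\delta{r_i}\,\frac{\langle y-X^j,\,X^{j+1}-X^j\rangle}{|X^{j+1}-X^j|^2}\,\psi_j(y).$$

For admissible $X$, each $\psi_j$ depends only on $X^1,\dots,X^j$ and vanishes at $X^1,\dots,X^{j-1}$. Its value at $X^j$ is a constant $d_j$, equal to $r_i^\nu$ for the point $x_i$ and to $\delta r_i^{\nu-1}$ for $x_i'$.

For $\omega_j$ in the unit ball of $\mathbb R^3$, put $H_\omega=\sum_j\omega_j\psi_j$. Group the bumps by the dyadic size $r$ of $r_i$. The $M_r$ bumps of one group have bounded overlap. Their sum has Lipschitz constant $O(r^{\nu-1})$ and squared $H^q$ norm $O(M_rr^{2\nu+3-2q})$ for each integer $q\ge0$. Summing over $r$, and using real interpolation for the second bound, gives

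$$\operatorname{Lip}H_\omega\le C,\qquad \|H_\omega\|^2_{H^{\nu+3/2}}\le CM.$$

The Lipschitz bound depends only on $\nu$.

Let $X^\omega$ start from $(y_j)$ and solve

$$dX^j=W(dt,X^j)+\kappa H_\omega(X^j)\,dt,$$

with the drift switched off when the configuration ceases to be admissible. Let $W^\omega$ be $W$ plus the time integral of this drift field, and let $\phi^\omega$ be its flow. Thus $X_t^{\omega,j}=\phi_t^\omega(y_j)$.

By Girsanov's theorem, $W^\omega$ has the law of $W$ under a density whose $L^q$ norm is at most $C_q^M$. Let $\omega$ range over the finite grid where each $\omega_j$ lies in $(\epsilon/d_j)\mathbb Z^3$ and in the unit ball. Let $F$ be the event to be estimated. Averaging over the grid and applying Hölder's inequality gives

$$\mathbb P(F)\le C^M\big(\mathbb E[\text{fraction of grid points }\omega\text{ with }W^\omega\in F]\big)^\alpha. \tag{14}$$

**Counting.** Suppose that $W^\omega,W^{\omega'}\in F$ and that $\omega_l=\omega_l'$ for $l<j$. Both configurations remain admissible, because $\mathcal E$ holds for both flows. The system is triangular, so their first $j-1$ trajectories coincide.

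Write $X,X'$ for their $j$th trajectories. The properties of the bumps give

$$dX'=W^\omega(dt,X')+e_t\,dt,\qquad e_t=\kappa d_j(\omega_j'-\omega_j)+O(\kappa|X_t'-X_t|).$$

The process $Z_t=(\phi_t^\omega)^{-1}(X_t')$ satisfies

$$Z_t=y_j+\int_0^tD\phi_r^\omega(Z_r)^{-1}e_r\,dr.$$

For smooth kernels this is the Itô–Wentzell formula, applied under the Girsanov measure. In general, mollify $W^\omega$ in space and keep the process $e$ fixed. The solutions converge in probability, and the flows converge locally in $C^1$ by their uniform $C^\beta$ bounds. The identity therefore passes to the limit.

Since $|D\phi^\omega-I|\le\kappa$ in the relevant ball, Gronwall's lemma shows, for small $\kappa$, that

$$c\,d_j|\omega_j'-\omega_j|\le|X_\tau'-X_\tau|\le C\,d_j|\omega_j'-\omega_j|.$$

Given $\omega_1,\dots,\omega_{j-1}$, the feasible values of $\omega_j$ thus produce $c\epsilon$-separated points. These points lie in a ball of radius $Cd_j$ and within $\epsilon$ of $\Sigma'$. There are at most $C\max(1,d_j/\epsilon)^2$ of them, out of at least $c\max(1,d_j/\epsilon)^3$ grid values. The fraction in (14) is therefore at most $\prod_jC\min(1,\epsilon/d_j)$, which proves the result. □

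*Proof of Proposition 2.* Set

$$dM=DW(dt,\varphi_t(x)),\qquad dZ^j=\Delta_j[DW(dt)](\varphi_t(x),A_tv),\qquad U^j_t=\Delta_j(D\varphi_t)(x,v).$$

Define a martingale $E^j$ by $dU^j=dM\,U^j+dZ^jA+dE^j$.

The bracket density of $E^j$ is the second moment of the error in (7) for $(Dw\circ\varphi_t)D\varphi_t$, where $w$ is an independent Gaussian field of covariance $kI$. This error is linear in the local Hölder norm of $w$ and polynomial in that of $\varphi_t$. The density is therefore $O(2^{-\eta j})$ in every $L^q$.

The cross bracket of $M$ and $Z^j$ obeys the same bound. Its density is given by $\Delta_j\nabla^2k(0,A_tv)$, and $\nabla^2k$ is $C^\alpha$ for all $\alpha<2\nu-2$. Itô's formula now gives

$$\Xi_t^j=m_t^j+O_{L^q}(2^{-\eta j}),\qquad m_t^j=\int_0^tA_r^{-1}\,dZ_r^j\,A_r.$$

With $h=A_tv$ and $h'=A_tv'$, the cross bracket density of $Z^j(v)_{ab}$ and $Z^l(v')_{a'b'}$ is

$$\delta_{aa'}\,2^{(j+l)(\nu-1)}\int\xi_b\xi_{b'}\,(e^{i2^{-j}\xi\cdot h}-1)^n(e^{-i2^{-l}\xi\cdot h'}-1)^n\,\hat k(\xi)\,d\xi.$$

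Up to a polynomial factor in $|h|,|h'|$, this is bounded by

$$\int_0^\infty f(2^{-j}r)f(2^{-l}r)\,\frac{dr}r\le C2^{-\eta|j-l|},\qquad f(r)=r^{1-\nu}\min(1,r)^n.$$

The same representation shows that $m_t^j(v)$ is locally Hölder in $(t,v)$ in every $L^q$, uniformly in $j$.

For $j=l$, rescaling and dominated convergence give a limit, locally uniformly in $h,h'$. At $h=h'$ this limit is a positive multiple of

$$\int_{\mathbb S^2}\vartheta\otimes\vartheta\,|\vartheta\cdot h|^{2\nu-2}\,d\vartheta,$$

and hence of $\nabla^2|h|^{2\nu}$. So the brackets of $m^j$ converge, and for $v=v'$ their limit is the right side of (8).

By Itô's product formula, the near orthogonality above and the Burkholder inequality,

$$\frac1J\sum_{j\le J}\Big(m_t^j(v)\otimes m_{t'}^j(v')-\langle m^j(v),m^j(v')\rangle_{t\wedge t'}\Big)=O_{L^q}(J^{-1/2}).$$

It remains to make the estimates uniform. Suppose that random fields are $O(\epsilon)$ pointwise in every $L^q$, and Hölder in every $L^q$ with constant $O(\epsilon^{-C})$. Interpolating between the two bounds and applying Kolmogorov's criterion shows that their local suprema are $O(\epsilon^{1/2})$ in every $L^q$. Apply this to the last average, with $\epsilon=J^{-1/2}$, and to $\Xi^j-m^j$, with $\epsilon=2^{-\eta j}$. The Borel–Cantelli lemma and the Cauchy–Schwarz inequality finish the proof. □

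*Proof of Proposition 3.* Changing $L$ acts linearly on bases, isometrically on $z$, affinely on $b$, and by a constant factor on $a$. The assertions are invariant under these changes, so we fix $L$.

**(a)** The matrix $M$ has independent Brownian entries of variance $\sigma^2t$. Let $G=K^TK$ with $K$ upper triangular, and let $K_2$ be the upper left block of $K$. Then

$$dG=K^T\,d\Gamma\,K+3\sigma^2G\,dt.$$

Here $\Gamma$ is a symmetric matrix of independent Brownian motions, with variance $4\sigma^2t$ on the diagonal and $2\sigma^2t$ off it.

Itô's formula shows that $g$ is driven by the upper left block of $\Gamma$, and that $a$ is a geometric Brownian motion driven by $\Gamma_{33}$. It also gives

$$db=-a^{-1/2}K_2^{-1}(d\Gamma_{13},d\Gamma_{23})^T.$$

So, given $(g,a)$, the process $b$ has independent nondegenerate Gaussian increments.

The diffusion $g$ is nondegenerate and invariant under linear changes of basis. Thus each $z^\theta$ is a hyperbolic Brownian motion, and $dz^\theta=\sqrt2\,\sigma\operatorname{Im}z^\theta\,d\mathcal B$ for a planar Brownian motion $\mathcal B$. The successive exit times from hyperbolic balls of radius $\delta$ have i.i.d. increments, with mean asymptotic to $\delta^2/(4\sigma^2)$ and variance $O(\delta^4)$. These facts prove (a).

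**(b)** Fix $\theta$. By conformal invariance [18, Chapter V], $\log z^\theta$ is a planar Brownian motion run with a clock whose derivative is positive and Hölder of every order below $1/2$. Its real part therefore has distinct local minimum values and no local minimum at time $0$. Reversibility of hyperbolic Brownian motion excludes time $1$.

Given the time of its minimum on an interval, a linear Brownian motion splits into two independent meanders [9]. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process [11]. Consequently, at every local minimum $\rho$ and in the new time, $\log(z^\theta/z_\rho^\theta)$ has all the almost sure germ properties of

$$\mathcal X_r=\mathcal R_r+i\mathcal W_r,\qquad r\in\mathbb R.$$

Here $\mathcal R$ is a two-sided three-dimensional Bessel process started at $0$, and $\mathcal W$ is an independent two-sided Brownian motion. The bound $\mathcal R_r\ge|r|^{1/2+\eta}$ for small $r$ proves (b).

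**(c)** Fix an integer $m$ with $q=m-\nu>4$. The law of $\delta^{q-2}\int_{\mathbb R}(\delta+\mathcal X_r)^{-q}dr$ does not depend on $\delta>0$. This variable is integrable, since $\mathbb E\int(1+\mathcal R_r)^{-q}dr<\infty$. Its mean is positive, because

$$(1+\mathcal X_r)^{-q}=\frac1{(q-1)!}\int_0^\infty\lambda^{q-1}e^{-\lambda(1+\mathcal X_r)}d\lambda,\qquad \mathbb E\,e^{-\lambda\mathcal X_r}=e^{-\lambda^2|r|/2}\,\mathbb E\,e^{-\lambda\mathcal R_r}>0,$$

where $(q-1)!$ denotes the value of the gamma function at $q$. Hence, with positive probability,

$$\limsup_{\delta\to0}\ \delta^{q-2}\Big|\int_{|r|<r_0}(\delta+\mathcal X_r)^{-q}\,dr\Big|>0. \tag{15}$$

This event does not depend on $r_0$, so it has probability one by Blumenthal's law. Thus (15) holds at every local minimum.

Now $g_r(u+Xw)=g_r(u)(1-X/z_r^\theta)(1-X/\bar z_r^\theta)$. So $V(u+Xw)$ is analytic for $|X|<|z_\rho^\theta|$, and extends across every point of the boundary circle other than $z_\rho^\theta$ and its conjugate.

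At $X=z_\rho^\theta e^{-\delta}$, up to a function analytic at $\delta=0$, it equals

$$\int_{|r|<r_0}(\delta+\mathcal X_r)^\nu\,H(r,\delta)\,dr.$$

Here $H$ is smooth in $\delta$ and $1/4$-Hölder in $r$, and $H(0,0)\ne0$. Differentiate $m$ times in $\delta$ and use $|\delta+\mathcal X_r|\ge\delta+c|r|^{1/2+\eta}$. The result is

$$\nu(\nu-1)\cdots(\nu-m+1)\,H(0,0)\int_{|r|<r_0}(\delta+\mathcal X_r)^{-q}\,dr+O(\delta^{9/4-q}).$$

The prefactor is nonzero because $\nu$ is not an integer. By (15), this derivative is unbounded, so $z_\rho^\theta$ is singular.

**(d)** Consider the countably many local minima of $|z^{\theta_1}|$. For almost every $\theta_2$, the level curves of $|z^{\theta_1}|$ and $|z^{\theta_2}|$ are transversal at all the corresponding points. Near such a time, the increment of $\log|z^{\theta_2}|$ is

$$\alpha\mathcal R_r+\alpha'\mathcal W_r+O(|\mathcal X_r|^2),\qquad\alpha'\ne0.$$

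By scaling and Blumenthal's law, on each side of $0$ the ratio $\mathcal W_r/\mathcal R_r$ is unbounded above and below along small times where $|\mathcal W_r|\ge|r|^{1/2}$. The increment therefore takes negative values arbitrarily near $0$ on both sides.

In particular, the three times $\rho_i$ are distinct. They are functions of $g$, so non-collinearity follows from the conditional law of $b$. □

*Proof of Proposition 4.* A *label* $\iota$ is an index $i$ together with a rational interval. Let $\rho_\iota(y)$ be the first minimizer of $|z^{\theta_i}(y)|$ on that interval. The sets

$$E_{\iota\iota'}=\{y:\ z_{\rho_\iota(y)}(y)=z'_{\rho'_{\iota'}(y)}(y)\}$$

form a countable family of Borel sets. Almost every $y$ is therefore a density point of each one that contains it.

Take such a $y$. Choose labels for which $\rho$ and $\rho'$ are the unique, interior minimizers, and write $E=E_{\iota\iota'}$.

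For $\tilde y$ near $y$, put $\tilde\rho=\rho_\iota(\tilde y)$ and $f_t=|z_t^{\theta_i}|$. Since $f_{\tilde\rho}(\tilde y)\le f_\rho(\tilde y)$, Proposition 3(b) and (3) give, for some fixed $\eta_1>0$ and every $\eta>0$,

$$c_\eta|\tilde\rho-\rho|^{1/2+\eta}\le(f_{\tilde\rho}-f_\rho)(y)-(f_{\tilde\rho}-f_\rho)(\tilde y)\le C_\eta|\tilde\rho-\rho|^{1/2-\eta}\,|\tilde y-y|^{\eta_1}.$$

Hence $\tilde\rho-\rho$ is smaller than every power of $|\tilde y-y|$. The same holds for the second triple.

Keep the times $\rho,\rho'$ fixed and set $D(\tilde y)=z_\rho(\tilde y)-z'_{\rho'}(\tilde y)$. We have just shown that $D(\tilde y)=O(|\tilde y-y|^\nu)$ on $E$.

Fix $u\ne0$ and a small ball $U$ around it. By density, for large $j$, at least half of the $u'\in U$ satisfy $y+i2^{-j}u'\in E$ for all $0\le i\le n$. For these, $\Delta_jD(y,u')=O(2^{-j})$. Therefore

$$|\Delta_jD(y,u)|^2\le\frac4{|U|}\int_U|\Delta_jD(y,u)-\Delta_jD(y,u')|^2\,du'+o(1).$$

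Take Cesàro means in $j$, and apply (10) and Proposition 2 to each triple separately. The upper limit of the right side is at most the average over $U$ of a continuous function vanishing at $u'=u$.

Shrinking $U$ gives $J^{-1}\sum_{j\le J}|\Delta_jD(y,u)|^2\to0$. By the Cauchy–Schwarz inequality, $\{z_\rho,\partial_uh\}(u)=\{z'_{\rho'},\partial_uh\}(u)$ for every $u\ne0$. Since $z_\rho=z'_{\rho'}$, Step 2 gives $R_\rho=R'_{\rho'}$. □
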